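\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large \textbf{A short proof of the uniform consistency\\[4pt] of an integrated local depth}}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof that the Integrated Dual Local Depth of Fernandez-Piana and Svarc is strongly consistent, uniformly over a separable Banach space. The proof combines the Glivenko--Cantelli theorem on the line with one deterministic inequality, which holds because intervals with a common center are nested. It uses no order statistics and no exponential inequality, and it removes the moment assumption of the original theorem.
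\end{abstract}

\section{Introduction}

A depth measure ranks the points of a space by how central they are for a distribution. When the distribution has several modes a single center describes it poorly, and local depths instead rank each point within a neighborhood of its own. In practice the distribution is replaced by a sample, so one needs to know that the empirical depth approaches the population depth at all points simultaneously.

Agostinelli and Romanazzi \cite{AR11} localize the simplicial and half-space depths through a fixed geometric size. Paindaveine and Van Bever \cite{PB13} fix the probability $\beta$ of the neighborhood instead, and prove strong consistency at each point. Fernandez-Piana and Svarc \cite{FS18} average the univariate version of this local depth over the linear functionals of a Banach space, as Cuevas and Fraiman \cite{CF09} had done for global depths. The result is the Integrated Dual Local Depth (IDLD), and their main theorem \cite[Theorem 2]{FS18} is its uniform strong consistency. Later, Wang et al.\ \cite{WLM25} prove pointwise consistency for a local depth averaged over $\beta$. Gismondi et al.\ \cite{GRP26} treat uniform consistency for a local depth on the sphere. They assume a density bounded away from zero on its support and argue through the uniform convergence of the radii of the neighborhoods.

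To our knowledge, the only earlier argument for the uniform consistency of the IDLD is the one of Fernandez-Piana and Svarc. It matches the ends of the empirical neighborhood with sample quantiles, using seven facts on order statistics and a lemma on quantiles. It then estimates a four-term expansion, and concludes with the Dvoretzky--Kiefer--Wolfowitz inequality and the Borel--Cantelli lemma. Two of these steps do not hold as written (Section \ref{original}).

The purpose of this note is to give a complete and simpler proof, in which the empirical neighborhood is never located. The empirical and the population neighborhoods of a point are intervals with the same center, so one contains the other. In passing from one to the other, the masses of the left and right halves move in the same direction. Neither half can therefore change by more than the total mass does, and the total mass is close to $\beta$ for both intervals.

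We keep from \cite{FS18} the plan of bounding the univariate error by the Kolmogorov distance. Passing from the projections to the integral by dominated convergence is standard for integrated depths; see Nagy et al.\ \cite{NGOH16} for the general theory. Neighborhoods at two locality levels of a single distribution are compared in \cite[Lemma A.1]{PB13} and \cite[Proposition 4]{GRP26}. Our contribution is to use nesting to compare two different distributions.

Section 2 recalls the definitions, Section 3 states the results, and Section 4 contains some final comments. The proofs are collected in the Appendix, where Section \ref{mainproof} proves the main theorem.

\section{General Framework and Definitions}

We use the conventions $\inf\emptyset=\infty$, $F(-\infty)=0$ and $F(\infty)=1$.

\begin{defn}
Let $F$ be a distribution function, $z\in\mathbb{R}$ and $\beta\in(0,1]$. The neighborhood width at locality level $\beta$ is
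\begin{equation}\label{width}
\lambda=\lambda_z^{\beta}(F)=\inf\{t>0: F(z+t)-F(z-t)\geq\beta\}\in[0,\infty],
\end{equation}
and the simplicial local depth of $z$ is
\begin{equation}\label{LD}
LD_S^{\beta}(z,F)=\frac{2}{\beta^2}\big(F(z+\lambda)-F(z)\big)\big(F(z)-F(z-\lambda)\big).
\end{equation}
\end{defn}

\subsection{Integrated Dual Local Depth}

Throughout, $\mathbb{E}$ is a separable Banach space and $Q$ is a probability measure on its dual $\mathbb{E}'$. The $\sigma$-field on $\mathbb{E}'$ may be any one for which the maps $f\mapsto f(x)$ are measurable. Let $X$ be a random element of $\mathbb{E}$ with law $P$, and let $F_f$ be the distribution function of $f(X)$. The depth introduced in \cite{FS18} is
\[
IDLD^{\beta}(x,P)=\int LD_S^{\beta}(f(x),F_f)\,dQ(f),\qquad x\in\mathbb{E}.
\]

We call $X$ \emph{continuous} if $F_f$ is continuous for every $f\neq0$. In \cite{FS18} this word means that these $F_f$ are absolutely continuous. The empirical depth is defined there only for such $X$ \cite[Definition 3]{FS18}, so absolute continuity is a standing hypothesis of the original theorems. Our hypothesis is weaker, and it cannot be omitted (Section \ref{original}).

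\section{Empirical Version and Asymptotic Results}

Let $X_1,X_2,\dots$ be independent copies of $X$ on $(\Omega,\mathcal{A},\mathbb{P})$. Write $P_n$ for the empirical measure of the first $n$ of them, and $F_{f,n}$ for the empirical distribution function of $f(X_1),\dots,f(X_n)$.

\begin{defn}
For $n\geq1/\beta$ put $k=\lfloor n\beta\rfloor$ and $\beta(k)=k/n$. The empirical IDLD is
\[
EIDLD^{\beta(k)}(x,P_n)=IDLD^{\beta(k)}(x,P_n)=\int LD_S^{\beta(k)}(f(x),F_{f,n})\,dQ(f).
\]
\end{defn}

The next two remarks settle matters of convention.

\begin{remark}
In \cite{FS18} the empirical width is also written with ``$=k/n$'' in place of ``$\geq k/n$''. For continuous $X$ this gives almost surely the same depth, at all $x$ and $n$. Indeed, the interval $(z-t,z+t]$ contains $z+d$ when $t\geq d$ and $z-d$ when $t>d$. If the $f(X_i)$ are distinct, the number of them in the interval therefore takes every value $1,\dots,n$ as $t$ grows, and the two infima agree. By Fubini's theorem, almost surely they are distinct for $Q$-almost every $f\neq0$. For $f=0$ the depth vanishes whatever the width.
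\end{remark}

\begin{remark}\label{meas}
The map $(f,x)\mapsto f(x)$ is measurable in $f$ and continuous in $x$, hence jointly measurable, as $\mathbb{E}$ is separable. So $F_f(t)$ and $F_{f,n}(t)$ are measurable in $(\omega,f,t)$. The infimum in (\ref{width}) and the supremum in $\|F_{f,n}-F_f\|_\infty$ can be taken over the rationals, so the univariate depths and this norm are measurable in $(\omega,f)$. Suprema over $x$ will be bounded by measurable quantities, and their expectations and probabilities may be read as outer ones.
\end{remark}

The following statements contain Theorems 1 and 2 of \cite{FS18}. The second is the main theorem. It is stated there with the further assumption that $E(f(X)^2)<\infty$ for all $f\in\mathbb{E}'$.

\begin{theorem}\label{mean}
Let $X$ be continuous and $\beta\in(0,1]$. Then, as $n\to\infty$,
\begin{enumerate}[(a)]
\item $\displaystyle E\Big(\sup_{x\in\mathbb{E}}\big|LD_S^{\beta(k)}(f(x),F_{f,n})-LD_S^{\beta}(f(x),F_f)\big|\Big)\to0$ for every $f\in\mathbb{E}'$;
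\item $\displaystyle E\Big(\sup_{x\in\mathbb{E}}\big|EIDLD^{\beta(k)}(x,P_n)-IDLD^{\beta}(x,P)\big|\Big)\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{main}
Let $X$ be continuous and $\beta\in(0,1]$. Then
\[
\sup_{x\in\mathbb{E}}\big|EIDLD^{\beta(k)}(x,P_n)-IDLD^{\beta}(x,P)\big|\xrightarrow[n\to\infty]{}0\quad\text{almost surely.}
\]
\end{theorem}

The same argument yields a rate that does not depend on $\mathbb{E}$, $P$ or $Q$. The theorems do not rely on it.

\begin{proposition}\label{rate}
Let $X$ be continuous, $\beta\in(0,1]$, $n\geq1/\beta$ and $s>0$. With $r=(8s+4)/(\beta\sqrt n)$,
\[
\mathbb{P}\Big(\sup_{x\in\mathbb{E}}\big|EIDLD^{\beta(k)}(x,P_n)-IDLD^{\beta}(x,P)\big|>2r(1+r)\Big)\leq3e^{-s^2}.
\]
\end{proposition}

\section{Concluding Remarks}

The local depth depends on a neighborhood only through the masses of its two halves. These masses are stable even when the width is not, as can happen if the support has gaps or if $\beta=1$. This is why such cases need no separate treatment, and why densities and moments play no role.

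The results also hold for the Tukey local depth considered in \cite{FS18}. In the notation of the proof of Lemma \ref{key} below, that depth is $\min(p,q)$, and $|\min(p',q')-\min(p,q)|\leq\varepsilon$.

\section{Appendix}

\subsection{Uniform Strong Consistency}\label{mainproof}

\begin{lemma}\label{key}
Let $F$ and $G$ be distribution functions, with $F$ continuous, and let $\beta,\gamma\in(0,1]$. Put $\delta=\|G-F\|_\infty$ and $\varepsilon=(4\delta+2|\gamma-\beta|)/\gamma$. Then
\[
\big|LD_S^{\gamma}(z,G)-LD_S^{\beta}(z,F)\big|\leq2\varepsilon(1+\varepsilon)\quad\text{for every } z\in\mathbb{R}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=\lambda_z^{\beta}(F)$ and $\mu=\lambda_z^{\gamma}(G)$. The functions
\[
u(t)=F(z+t)-F(z),\qquad v(t)=F(z)-F(z-t),\qquad m=u+v
\]
are continuous and nondecreasing on $[0,\infty]$, with $m(0)=0$ and $m(\infty)=1$.

An increment of $G$ is within $2\delta$ of the same increment of $F$. So (\ref{width}) gives $m(t)\leq\gamma+2\delta$ if $t<\mu$ or $t=0$, and $m(t)\geq\gamma-2\delta$ if $t>\mu$ or $t=\infty$. By continuity, $|m(\mu)-\gamma|\leq2\delta$. The case $(G,\gamma)=(F,\beta)$ shows that $m(\lambda)=\beta$. Since $u$ and $v$ move in the same direction,
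\begin{equation}\label{nested}
|u(\mu)-u(\lambda)|+|v(\mu)-v(\lambda)|=|m(\mu)-m(\lambda)|\leq2\delta+|\gamma-\beta|.
\end{equation}

The two depths are $2pq$ and $2p'q'$, where
\[
p=\frac{u(\lambda)}{\beta},\quad q=\frac{v(\lambda)}{\beta},\quad p'=\frac{G(z+\mu)-G(z)}{\gamma},\quad q'=\frac{G(z)-G(z-\mu)}{\gamma}.
\]
Here $p,q\geq0$ and $p+q=1$. By (\ref{nested}),
\[
\gamma|p'-p|\leq|\gamma p'-u(\mu)|+|u(\mu)-u(\lambda)|+|\beta-\gamma|\,p\leq4\delta+2|\gamma-\beta|.
\]
Thus $|p'-p|\leq\varepsilon$, and likewise $|q'-q|\leq\varepsilon$. Hence $|p'q'-pq|\leq\varepsilon(p+q)+\varepsilon^2=\varepsilon(1+\varepsilon)$.
\end{proof}

\begin{proof}[Proof: Theorems \ref{mean} and \ref{main}]
Put
\[
\varepsilon_n(f)=\frac{8\|F_{f,n}-F_f\|_\infty+4/n}{\beta},\qquad h_n=2\varepsilon_n(1+\varepsilon_n).
\]
The $h_n$ are uniformly bounded, because $\varepsilon_n\leq12/\beta$. For $n\geq1/\beta$ we have $\beta(k)\geq\beta/2$ and $|\beta(k)-\beta|\leq1/n$, so Lemma \ref{key} gives
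\begin{equation}\label{onef}
\sup_{x\in\mathbb{E}}\big|LD_S^{\beta(k)}(f(x),F_{f,n})-LD_S^{\beta}(f(x),F_f)\big|\leq h_n(f)
\end{equation}
for $f\neq0$. This also holds for $f=0$, where both depths vanish. Integrating,
\begin{equation}\label{allf}
\sup_{x\in\mathbb{E}}\big|EIDLD^{\beta(k)}(x,P_n)-IDLD^{\beta}(x,P)\big|\leq\int h_n\,dQ.
\end{equation}

For each fixed $f$, the Glivenko--Cantelli theorem states that $\|F_{f,n}-F_f\|_\infty\to0$ almost surely, so $h_n(f)\to0$ almost surely. By Fubini's theorem, almost surely $h_n(f)\to0$ for $Q$-almost every $f$. Bounded convergence then gives $\int h_n\,dQ\to0$ almost surely, which proves Theorem \ref{main}. Taking expectations in (\ref{onef}) and (\ref{allf}) and using bounded convergence again proves Theorem \ref{mean}.
\end{proof}

\subsection{Rate of Convergence}

\begin{proof}[Proof: Proposition \ref{rate}]
Let $T(f)=n\|F_{f,n}-F_f\|_\infty^2$. For fixed $f$, the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{M90} states that $\mathbb{P}(T(f)>y)\leq2e^{-2y}$ for all $y>0$. Hence
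\[
E\,e^{T(f)}=1+\int_0^\infty e^{y}\,\mathbb{P}(T(f)>y)\,dy\leq3.
\]
By Jensen's inequality and Fubini's theorem, $E\exp(\int T\,dQ)\leq3$. By Markov's inequality, $\int T\,dQ\leq s^2$ with probability at least $1-3e^{-s^2}$. On this event $\|\varepsilon_n\|_{L^1(Q)}\leq\|\varepsilon_n\|_{L^2(Q)}\leq r$, so the right side of (\ref{allf}) is at most $2r(1+r)$.
\end{proof}

\subsection{The Continuity Hypothesis and the Original Argument}\label{original}

Nothing in this section is needed for the proofs above.

Theorem \ref{main} fails without continuity, even for bounded $X$. Take $\mathbb{E}=\mathbb{R}$, $Q$ concentrated at the identity, $P$ uniform on $\{-1,2\}$, $\beta=1/2$ and $x=0$. The population width is $1$ and the depth is $0$. Let $N$ be the number of observations equal to $-1$. Almost surely $N<k$ for infinitely many $n$, since $2N-n$ is a simple symmetric random walk. Along these $n$ the empirical neighborhood contains both atoms, and the empirical depth is $2N(n-N)/k^2\to2$.

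Finally, we record the two steps of \cite{FS18} that had to be replaced. First, item (b) in the proof of the univariate inequality bounds $|F_n(z+\lambda_n)-F(z+\lambda)|$ by $2/n$, where $F_n$ is the empirical distribution function and $\lambda_n$ the empirical width. Let $F$ be uniform on $[0,1]\cup[3,4]$, $z=1$ and $\beta=1/4$. Once $k$ observations lie in $[0,1]$, which almost surely holds for all large $n$, this difference equals $|F_n(1)-1/2|$. That is a binomial fluctuation of order $n^{-1/2}$.

Second, the proof of Theorem 2 there chooses $f_0$ to nearly attain $\sup_f\|F_{f,n}-F_f\|_\infty$, and applies the Dvoretzky--Kiefer--Wolfowitz inequality to $f_0$, although $f_0$ depends on the sample. In infinite dimension this supremum is at least $1/2$ for every $n$. Indeed, some $f\neq0$ vanishes at $X_1,\dots,X_n$, and then $F_{f,n}$ has a jump of size one while $F_f$ is continuous. This is why (\ref{allf}) keeps the integral over $f$.

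\begin{thebibliography}{9}

\bibitem{AR11} Agostinelli, C. and Romanazzi, M. (2011). Local depth. \emph{Journal of Statistical Planning and Inference} 141, 817--830.

\bibitem{CF09} Cuevas, A. and Fraiman, R. (2009). On depth measures and dual statistics. A methodology for dealing with general data. \emph{Journal of Multivariate Analysis} 100, 753--766.

\bibitem{FS18} Fernandez-Piana, L. and Svarc, M. (2018). An integrated local depth. arXiv:1803.03627. All numbering and comments refer to the arXiv text with this title; the later journal version was not consulted.

\bibitem{GRP26} Gismondi, G., Rivieccio, R. and Pandolfo, G. (2026). Local depth-based classification of directional data. arXiv:2602.19648.

\bibitem{M90} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.

\bibitem{NGOH16} Nagy, S., Gijbels, I., Omelka, M. and Hlubinka, D. (2016). Integrated depth for functional data: statistical properties and consistency. \emph{ESAIM: Probability and Statistics} 20, 95--130.

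\bibitem{PB13} Paindaveine, D. and Van Bever, G. (2013). From depth to local depth: a focus on centrality. \emph{Journal of the American Statistical Association} 108, 1105--1119.

\bibitem{WLM25} Wang, S., Leblanc, A. and McNicholas, P. D. (2025). $\beta$-integrated local depth and corresponding partitioned local depth representation. arXiv:2506.14108.

\end{thebibliography}

\end{document}
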